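# A multilevel forward–backward algorithm and the exact sample complexity of prices in stochastic generalized Nash games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone stochastic generalized Nash equilibrium problems with $N$ agents, and ask how many gradient samples are needed to learn the equilibrium price, that is, the common multiplier of the shared constraints. Building on Franci and Grammatico (2019), we give a forward–backward algorithm for aggregative games in which each agent draws its batch sizes at random. It reaches accuracy $\varepsilon$ with an expected $O(\varepsilon^{-2}\log^2(1+\min\{N,1/\varepsilon\}))$ samples in the entire network, instead of $O(N\varepsilon^{-2})$. Our main result is that this is optimal among all adaptive algorithms, both logarithms included. We also prove that order $N\varepsilon^{-2}$ samples are necessary if all agents sample equally, or if the game is not required to be aggregative.

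## I. Introduction

In a generalized Nash equilibrium problem (GNEP), the agents compete for shared resources [4]. At a variational equilibrium (v-GNE), they all face the same multiplier for the shared constraints. This multiplier is the price of the resources. It is what a market operator has to announce, and its dimension does not grow with the number of agents.

When the costs are expected values, their gradients must be sampled. Franci and Grammatico [1] combined the preconditioned forward–backward (FB) splitting of [2], [3] with a growing batch size, common to all agents, and proved almost sure convergence. Later work weakened the monotonicity requirement [5] and obtained optimal or nearly optimal rates for stochastic games and variational inequalities [6]–[9]. In these methods, each evaluation of the pseudo-gradient involves every agent. The resulting bounds are therefore at best of order $N\varepsilon^{-2}$ samples in total.

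The price, however, depends on the population as a whole, so one may hope that individual errors average out. If the agents' problems are known exactly, prices can indeed be learned from a random subset of the agents [10]. With noise there is an obstacle. An agent's response is a nonlinear function of its data, so its error is biased, and averaging over agents does not remove a bias.

In this paper we determine how much a large population helps. For a nondegenerate price and small $\varepsilon$, the optimal expected number of samples in the whole network is as follows.

| Games | Allocation of the samples | Samples for accuracy $\varepsilon$ |
|---|---|---|
| aggregative | arbitrary, adaptive | $\Theta(\varepsilon^{-2}\log^2(1+\min\{N,1/\varepsilon\}))$ |
| aggregative | equal for all agents | $\Theta(N\varepsilon^{-2})$ |
| general | arbitrary, adaptive | $\Theta(N\varepsilon^{-2})$ |

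More precisely, we find the minimax error, up to constants, for every population size, total budget and per-agent budget.

Our algorithm uses multilevel Monte Carlo [11], [12]. The closest earlier works are the low-bias estimator of a minimizer by Asi et al. [13], and the method of Hu et al. [14] for bilevel programs with many lower-level problems. To bring this idea to games, we run the FB iteration implicitly: no agent computes its iterate, and randomly chosen agents reconstruct theirs from past broadcasts.

The lower bounds are the main contribution. They draw on noisy binary search [15], on oracles that reveal information only rarely [16], and on moment matching [17]–[20]. To our knowledge, the necessity of two logarithms is new even for the problem in [13] (Corollary 1).

*Notation:* Standing Assumptions are always in force, whereas an Assumption applies only where it is invoked. For $\boldsymbol x=\operatorname{col}(x_1,\dots,x_N)$ we write $\|\boldsymbol x\|_N^2=\frac1N\sum_i\|x_i\|^2$, with inner product $\langle\cdot,\cdot\rangle_N$. The projection onto a set $K$ is $\operatorname{proj}_K$, and its normal cone is $\mathrm N_K$. For a random vector, $\|X\|_{L^2}^2=\mathbb E\|X\|^2$, and its variance is $\mathbb E\|X-\mathbb EX\|^2$. The letters $c,C$ denote positive constants that depend only on the parameters $(\eta,\ell,R,\mu,\sigma)$ below, and $a\asymp b$ means $cb\le a\le Cb$.

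## II. Generalized Nash equilibrium problem

### A. Equilibrium problem setup

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ to minimize an expected cost $\mathbb J_i(\boldsymbol x)$, which is convex and differentiable in $x_i$. The shared constraints are
$$S\boldsymbol x:=\frac1N\sum_{i=1}^NA_ix_i\le b,\qquad A_i\in\mathbb R^{m\times n_i}.$$
Let $\boldsymbol\Omega=\prod_i\Omega_i$ and $A=[A_1,\dots,A_N]$. The pseudo-gradient $\mathbb F$ has blocks $\mathbb F_i=\nabla_{x_i}\mathbb J_i$.

**Standing Assumption 1.** Each $\Omega_i$ is a nonempty closed convex subset of the ball of radius $R$ about the origin, and $\|A_i\|\le1$.

**Standing Assumption 2.** On $\boldsymbol\Omega$, the mapping $\mathbb F$ is $\eta$-strongly monotone and $\ell$-Lipschitz, with $0<\eta\le\ell$.

We call a game *aggregative* if it also satisfies the following condition.

**Assumption 1.** We have $\mathbb F_i(\boldsymbol x)=f_i(x_i,S\boldsymbol x)$. For $x_i\in\Omega_i$ and $\|s\|\le R$, the mapping $f_i(x_i,s)$ is $\ell$-Lipschitz in each argument and $\eta$-strongly monotone in the first.

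### B. Operator-theoretic characterization

A point $\boldsymbol x^*$ is a v-GNE with price $\lambda^*$ if it satisfies the Karush–Kuhn–Tucker conditions
$$0\in\mathbb F(\boldsymbol x^*)+A^\top\lambda^*+\mathrm N_{\boldsymbol\Omega}(\boldsymbol x^*),\qquad 0\le\lambda^*\perp b-S\boldsymbol x^*\ge0.\tag{1}$$
The price need not be unique unless the agents react to it. We therefore require that a wrong price makes the population want to move. Let $\Lambda=\{\lambda\in\mathbb R^m_{\ge0}:\|\lambda\|\le R\}$.

**Standing Assumption 3.** There are $\mu>0$ and a solution of (1) with $\lambda^*\in\Lambda$ such that, for all $\lambda\in\Lambda$,
$$\big\|\boldsymbol x^*-\operatorname{proj}_{\boldsymbol\Omega}\big(\boldsymbol x^*-\mathbb F(\boldsymbol x^*)-A^\top\lambda\big)\big\|_N\ge\mu\|\lambda-\lambda^*\|.$$

This is easy to check for agents in the interior of their sets. If $\Omega_i$ contains the ball of radius $r$ about $x_i^*$, then $\mathbb F_i(\boldsymbol x^*)=-A_i^\top\lambda^*$. Hence the $i$-th block on the left has norm at least
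$$\min\{r,\ \|A_i^\top(\lambda-\lambda^*)\|\}.\tag{2}$$

For $\boldsymbol\omega=(\boldsymbol x,\lambda)$ we use the norm $\|\boldsymbol\omega\|^2=\|\boldsymbol x\|_N^2+\|\lambda\|^2$. In this geometry $A^\top$ is the adjoint of $S$, and both have norm at most one. The pair $\boldsymbol\omega^*=(\boldsymbol x^*,\lambda^*)$ is a zero of the monotone operator
$$\mathcal T(\boldsymbol\omega)=\big(\mathbb F(\boldsymbol x)+A^\top\lambda+\mathrm N_{\boldsymbol\Omega}(\boldsymbol x),\ \ b-S\boldsymbol x+\mathrm N_\Lambda(\lambda)\big).$$

### C. Sampling model

**Standing Assumption 4.** A *sample* of agent $i$ at $\boldsymbol x\in\boldsymbol\Omega$ is a random vector with mean $\mathbb F_i(\boldsymbol x)$ and variance at most $\sigma^2$, generated with fresh independent randomness. In an aggregative game, a sample can be requested at any $(x_i,s)$ with $x_i\in\Omega_i$ and $\|s\|\le R$, and its mean is $f_i(x_i,s)$.

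An algorithm knows $N$, $\Omega_i$, $A_i$, $b$ and the five parameters. It chooses agents and sampling points adaptively, possibly at random, and returns an estimate $\hat\lambda$. Computation and communication are unrestricted.

For a real $T\ge1$ and an integer $M\ge1$, the algorithm has *budget* $(T,M)$ if, on every game, it draws at most $T$ samples in expectation and never more than $M$ from one agent. The minimax error is
$$\mathcal R_N(T,M)=\inf_{\text{algorithms}}\ \sup_{\text{games}}\ \|\hat\lambda-\lambda^*\|_{L^2}.$$
The supremum runs over all $N$-agent games and sampling laws that satisfy the Standing Assumptions, in any dimensions. We write $\mathcal R_N^{\rm agg}$ when it is restricted to aggregative games.

## III. Multilevel forward–backward price seeking

Let Assumption 1 hold, and set
$$\alpha=(2+\ell^2/\eta)^{-1},\qquad q=\sqrt{1-\alpha\eta}\in(0,1).$$
At iteration $k$, a coordinator broadcasts a price $\lambda^k$ and an estimate $s^k$ of the aggregate. Starting from any $x_i^0\in\Omega_i$, these signals define the *virtual iterates*
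$$x_i^{k+1}=\operatorname{proj}_{\Omega_i}\big[x_i^k-\alpha\big(f_i(x_i^k,s^k)+A_i^\top\lambda^k\big)\big].\tag{3}$$
They involve exact expectations and are never computed. When needed, agent $i$ estimates $x_i^k$ with precision $\nu\ge1$ by the following routine.

> **Replay$(i,k,\nu)$.** Set $\tau=\min\{k,\lceil\log\nu/\log(1/q)\rceil\}$ and $y=x_i^0$. For $t=k-\tau,\dots,k-1$, let $\hat f$ be the average of $\lceil\nu q^{k-1-t}\rceil$ samples at $(y,s^t)$, and update
> $$y\leftarrow\operatorname{proj}_{\Omega_i}[y-\alpha(\hat f+A_i^\top\lambda^t)].$$
> Return $y$.

Let $\rho<1$ be the constant of Lemma 1 below. Set $\gamma=(1+\max\{\rho,q\})/2$ and $\nu_k=\gamma^{-2k}$.

> **Algorithm 1: Multilevel forward–backward**
>
> Start from $s^0=0$ and $\lambda^0=0$. At iteration $k\ge1$, let
> $$L=\lfloor\log_2\min\{N,\nu_k\}\rfloor,\qquad p_j=\min\{1,(L+1)2^j/N\},\quad j=0,\dots,L.$$
>
> (1) Each agent $i$ activates each level $j$ independently with probability $p_j$. For an active level it computes, with fresh samples,
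> $$D_{ij}=A_i\big[\mathrm{Replay}(i,k,2^{-j}\nu_k)-\mathrm{Replay}(i,k,2^{-j-1}\nu_k)\big],$$
> where the second term is omitted if $j=L$. It reports $Z_i=\sum_{j\text{ active}}D_{ij}/p_j$.
>
> (2) The coordinator projects $\frac1N\sum_iZ_i$ onto the ball of radius $R$, calls the result $s^k$, and sets
> $$\lambda^k=\operatorname{proj}_\Lambda\big[\lambda^{k-1}+\alpha(2s^k-s^{k-1}-b)\big].$$

An agent with no active level neither samples nor transmits. The only global operation is one sum per iteration, which can also be computed along a spanning tree of the communication graph.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies, for every $k$ and $i$,*
$$\|\lambda^k-\lambda^*\|_{L^2}+\|s^k-S\boldsymbol x^*\|_{L^2}+\|x_i^k-x_i^*\|_{L^2}\le C\nu_k^{-1/2},$$
*and the three sequences converge almost surely. Up to iteration $k$, no agent draws more than $C\nu_k$ samples, and the expected total is at most $C\nu_k\log^2(1+\min\{N,\nu_k\})$.*

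*Proof.* The proof is in Section IV. ∎

By Lemma 2 below, one more call to Replay gives any particular agent its own equilibrium action to the same accuracy.

The lower bounds require the class of games to be large enough to contain our examples.

**Assumption 2.** The parameters satisfy $\eta\le\frac12$, $\ell\ge2$, $\sigma\ge1$, $R\ge2$ and $\mu\le\frac1{2R}$.

**Theorem 2.** *Under Assumption 2, for all $N,T,M$,*
$$\mathcal R^{\rm agg}_N(T,M)\asymp\frac{\log(1+\min\{N,T\})}{\sqrt T}+\frac1{\sqrt M}.$$
*For scalar games ($n_i=m=1$), the lower bound remains valid with the last term replaced by $1/\sqrt{M\log(1+N)}$.*

**Theorem 3.** *Under Assumption 2, for all $N,T,M$,*
$$\mathcal R_N(T,M)\asymp\min\Big\{1,\ \sqrt{N/T}+1/\sqrt M\Big\}.$$

*Proof of Theorems 2 and 3.* The upper bounds, which do not need Assumption 2, are in Section IV. The lower bounds are in Section V. ∎

The term $1/\sqrt M$ says that some agent must be allowed order $\varepsilon^{-2}$ samples, however large the population is. A common batch size, as in [1], imposes this load on everyone.

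## IV. Convergence analysis

### A. Preconditioned forward–backward splitting

The exact FB map of [2], [3] sends $\boldsymbol\omega\in\boldsymbol\Omega\times\Lambda$ to $\boldsymbol\omega^+$, where
$$\boldsymbol x^+=\operatorname{proj}_{\boldsymbol\Omega}[\boldsymbol x-\alpha(\mathbb F(\boldsymbol x)+A^\top\lambda)],\qquad \lambda^+=\operatorname{proj}_\Lambda[\lambda+\alpha(S(2\boldsymbol x^+-\boldsymbol x)-b)].$$
Its preconditioner is $\Phi(\boldsymbol x,\lambda)=(\boldsymbol x/\alpha-A^\top\lambda,\ \lambda/\alpha-S\boldsymbol x)$. This operator is self-adjoint with spectrum in $[1/\alpha-1,1/\alpha+1]$, and we write $\|\boldsymbol\omega\|_\Phi^2=\langle\Phi\boldsymbol\omega,\boldsymbol\omega\rangle$. The next lemma follows a standard error-bound argument, which we include to show that its constant is independent of $N$.

**Lemma 1.** *There is $\rho<1$, depending only on $\eta,\ell,\mu$, such that $\|\boldsymbol\omega^+-\boldsymbol\omega^*\|_\Phi\le\rho\|\boldsymbol\omega-\boldsymbol\omega^*\|_\Phi$.*

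*Proof.* The optimality conditions of the two projections give
$$\boldsymbol u:=\Phi(\boldsymbol\omega-\boldsymbol\omega^+)+(\mathbb F(\boldsymbol x^+)-\mathbb F(\boldsymbol x),0)\in\mathcal T(\boldsymbol\omega^+).$$
Since $\mathcal T-(\mathbb F,0)$ is monotone,
$$\begin{aligned}\langle\Phi(\boldsymbol\omega-\boldsymbol\omega^+),\boldsymbol\omega^+-\boldsymbol\omega^*\rangle&\ge\langle\mathbb F(\boldsymbol x)-\mathbb F(\boldsymbol x^*),\boldsymbol x^+-\boldsymbol x^*\rangle_N\\&\ge\eta\|\boldsymbol x-\boldsymbol x^*\|_N^2-\ell\|\boldsymbol x-\boldsymbol x^*\|_N\|\boldsymbol x^+-\boldsymbol x\|_N\\&\ge-\tfrac{\ell^2}{4\eta}\|\boldsymbol x^+-\boldsymbol x\|_N^2.\end{aligned}$$
Expanding the square and using $\Phi\succeq(1+\ell^2/\eta)\,\mathrm{Id}$, we obtain
$$\|\boldsymbol\omega^+-\boldsymbol\omega^*\|_\Phi^2\le\|\boldsymbol\omega-\boldsymbol\omega^*\|_\Phi^2-\|\boldsymbol\omega-\boldsymbol\omega^+\|^2.\tag{4}$$

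Let $E=\|\boldsymbol\omega^+-\boldsymbol\omega^*\|$. Strong monotonicity gives $\eta\|\boldsymbol x^+-\boldsymbol x^*\|_N^2\le\|\boldsymbol u\|E$. If $\boldsymbol u_x$ is the first component of $\boldsymbol u$, then
$$\boldsymbol x^+=\operatorname{proj}_{\boldsymbol\Omega}(\boldsymbol x^+-\mathbb F(\boldsymbol x^+)-A^\top\lambda^++\boldsymbol u_x).$$
Standing Assumption 3 and nonexpansiveness of the projection then yield
$$\mu\|\lambda^+-\lambda^*\|\le(2+\ell)\|\boldsymbol x^+-\boldsymbol x^*\|_N+\|\boldsymbol u\|.$$
Together these bounds give $E\le C(\sqrt{\|\boldsymbol u\|E}+\|\boldsymbol u\|)$, hence $E\le C\|\boldsymbol u\|$. By the definition of $\boldsymbol u$, it follows that $\|\boldsymbol\omega^+-\boldsymbol\omega^*\|_\Phi\le K\|\boldsymbol\omega-\boldsymbol\omega^+\|$ for some $K=K(\eta,\ell,\mu)$. Now (4) gives the claim with $\rho=(1+K^{-2})^{-1/2}$. ∎

### B. Multilevel sample average approximation

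In the next two lemmas we condition on the signals broadcast before iteration $k$. These determine $\boldsymbol x^k$.

**Lemma 2.** *Replay$(i,k,\nu)$ uses at most $2\nu/(1-q)$ samples, and its output satisfies $\|y-x_i^k\|_{L^2}\le C/\sqrt\nu$.*

*Proof.* For $0\le j<\tau$ we have $\nu q^j\ge1$, so $\lceil\nu q^j\rceil\le2\nu q^j$. Summing gives the sample count.

Each map in (3) is a $q$-contraction, because $1-2\alpha\eta+\alpha^2\ell^2\le q^2$. The initial error is zero if $\tau=k$. Otherwise it is at most $2R$, and $q^\tau\le1/\nu$. Therefore
$$\|y-x_i^k\|_{L^2}\le\frac{2R}\nu+\sum_{j<\tau}q^j\frac{\alpha\sigma}{\sqrt{\nu q^j}}\le\frac C{\sqrt\nu}.\qquad∎$$

**Lemma 3.** *At iteration $k$ we have $\|s^k-S\boldsymbol x^k\|_{L^2}\le C/\sqrt{\nu_k}$. Each agent draws at most $C\nu_k$ samples, and the expected total is at most $C(L+1)^2\nu_k$.*

*Proof.* Write $\nu=\nu_k$. An active level $j$ costs at most $C2^{-j}\nu$ samples, and in expectation at most $(L+1)2^j$ agents activate it. This gives both sample counts.

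The expectations of the levels telescope, so $\mathbb EZ_i=A_i\,\mathbb E\,\mathrm{Replay}(i,k,\nu)$. By Lemma 2, the bias of $\frac1N\sum_iZ_i$ is at most $C/\sqrt\nu$.

Let $Y_{ij}=D_{ij}/p_j$ if level $j$ is active, and $Y_{ij}=0$ otherwise. These vectors are independent. We claim that each has variance at most $C2^j/(\nu p_j)$.

- If $j<L$, both replays estimate $x_i^k$, so $\mathbb E\|D_{ij}\|^2\le C2^j/\nu$.
- If $j=L$ and $N>\nu$, then $2^L>\nu/2$ and $\|D_{iL}\|\le R$.
- If $j=L$ and $N\le\nu$, then $(L+1)2^L\ge N$. So $p_L=1$, and Lemma 2 bounds the variance of $D_{iL}$.

Since $2^L\le N$, the variance of $\frac1N\sum_iZ_i$ is at most
$$\sum_{j=0}^L\frac{C2^j}{\nu Np_j}\le\frac C\nu\sum_{j=0}^L\Big(\frac1{L+1}+\frac{2^j}N\Big)\le\frac{3C}\nu.$$
The final projection does not increase the error, because $\|S\boldsymbol x^k\|\le R$. ∎

*Proof of Theorem 1.* Let $e^k=s^k-S\boldsymbol x^k$ and $\boldsymbol\omega^k=(\boldsymbol x^k,\lambda^k)$. Lemma 3 and $\|e^0\|\le R$ give $\|e^k\|_{L^2}\le C\gamma^k$. Comparing one iteration with the exact FB map,
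$$\|\boldsymbol x^{k+1}-(\boldsymbol x^k)^+\|_N\le\alpha\ell\|e^k\|,\qquad\|\lambda^{k+1}-(\lambda^k)^+\|\le\alpha\big(2\|e^{k+1}\|+(1+2\alpha\ell)\|e^k\|\big).$$
By Lemma 1, the numbers $E_k=(\mathbb E\|\boldsymbol\omega^k-\boldsymbol\omega^*\|_\Phi^2)^{1/2}$ satisfy $E_{k+1}\le\rho E_k+C\gamma^k$. Since $\rho<\gamma$, we get $E_k\le C\gamma^k$, which bounds the errors of $\lambda^k$ and $s^k$. For a single agent, (1) and (3) give
$$\|x_i^{k+1}-x_i^*\|\le q\|x_i^k-x_i^*\|+\alpha\ell\|s^k-S\boldsymbol x^*\|+\alpha\|\lambda^k-\lambda^*\|,$$
and $q<\gamma$ gives the remaining bound.

The squared errors have summable expectations, so they tend to zero almost surely. The sample counts follow by summing those of Lemma 3 along the geometric sequence $\nu_k$. ∎

*Proof of the upper bounds in Theorems 2 and 3.* For Theorem 2, stop Algorithm 1 at the last $k$ with
$$\nu_k\le c\min\{M,\ T/\log^2(1+\min\{N,T\})\}.$$
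For small enough $c$, Theorem 1 gives both the budget and the error bound. If no such $k$ exists, the claimed rate is bounded below by a constant, and $\hat\lambda=0$ attains it.

For Theorem 3, iterate the exact FB map with $\mathbb F$ replaced by the average of $\lceil\nu_k\rceil$ samples per agent, as in [1], [6]. The recursion $E_{k+1}\le\rho E_k+C\gamma^k$ holds again, and each agent has drawn at most $C\nu_k$ samples by iteration $k$. Stop at the last $k$ with $\nu_k\le c\min\{M,T/N\}$, or return zero if there is none. ∎

## V. Lower bounds

Assumption 2 holds throughout this section. All the examples have $m=1$ and $b=0$. We fix an arbitrary algorithm with budget $(T,M)$.

### A. Reduction to testing

We use the classical method of two priors [21].

**Lemma 4.** *Let $\mathbb P_+$ and $\mathbb P_-$ be priors on admissible games with the same known data. Suppose that, for some $\lambda_0$ and $\Delta>0$, we have $\pm(\lambda^*-\lambda_0)\ge\Delta$ with probability at least $0.9$ under $\mathbb P_\pm$. If the two laws of $\hat\lambda$ are within total variation distance $0.4$, then the worst-case error is at least $\Delta/3$.*

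*Proof.* We have $\mathbb P_+(\hat\lambda\le\lambda_0)+\mathbb P_-(\hat\lambda>\lambda_0)\ge0.6$. Under one of the priors, therefore, $|\hat\lambda-\lambda^*|\ge\Delta$ with probability at least $0.2$. ∎

**Lemma 5.** *Let $g_i:\mathbb R\to\mathbb R$ have all difference quotients in $[\frac12,2]$, with zero $z_i\in[-\frac16,\frac16]$. The game with*
$$\Omega_i=[-2,2],\qquad A_i=1,\qquad f_i(x_i,s)=g_i(x_i)-1$$
*satisfies Standing Assumptions 1–3 and Assumption 1. Moreover, $\lambda^*-1$ has the sign of $\bar z=\frac1N\sum_iz_i$, and $|\lambda^*-1|\ge|\bar z|/2$.*

*Proof.* The map $\lambda\mapsto\frac1N\sum_ig_i^{-1}(1-\lambda)$ has difference quotients in $[-2,-\frac12]$ and equals $\bar z$ at $\lambda=1$. Its zero $\lambda^*$ thus has the stated sign property and satisfies $|\bar z|/2\le|\lambda^*-1|\le\frac13$. The points $x_i^*=g_i^{-1}(1-\lambda^*)$ satisfy $|x_i^*|\le\frac56$ and solve (1). Standing Assumption 3 follows from (2) with $r=1$, because $\min\{1,|\lambda-\lambda^*|\}\ge|\lambda-\lambda^*|/R$ on $\Lambda$. The other conditions are immediate. ∎

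As a first application, let $T'=\min\{T,NM\}$ and $a=1/(6\sqrt{T'})$. Give every agent the function $g_i(x)=x\mp a$, with standard Gaussian noise. The Kullback–Leibler (KL) divergence between the two experiments is at most $2a^2T'=1/18$. By Pinsker's inequality and Lemmas 4 and 5, the worst-case error over scalar aggregative games is at least
$$c/\sqrt{\min\{T,NM\}}.\tag{5}$$

### B. Two logarithms are necessary

We hide a contribution $\pm a$ to the average zero $\bar z$ at each of $L$ scales. The contributions add up to $\pm aL$. Yet each sample carries only $O(a^2)$ information, because it can probe a fine scale only by guessing all the coarser digits that are still unknown.

*The games.* Fix $a>0$ and an integer $L\ge1$. Put $h_j=2a\,4^{L-j}$ and suppose that $h_1\le\frac18$. For digits $v\in\{\pm1\}^L$, define
$$w_0=0,\qquad w_j=w_{j-1}+v_jh_j,\qquad W_j=\{x:|x-w_{j-1}|<4h_j\}.$$
Let $\chi$ equal one on $[-2,2]$, vanish outside $(-4,4)$, and be affine on the two remaining intervals. Set
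$$g_v(x)=x-\sum_{j=1}^Lv_jh_j\,\chi\Big(\frac{x-w_{j-1}}{h_j}\Big).$$

The $j$-th term vanishes outside $W_j$, and $W_j$ depends only on $v_1,\dots,v_{j-1}$. Depending on $v_j$, the next window $W_{j+1}$ is either $(w_{j-1},w_{j-1}+2h_j)$ or $(w_{j-1}-2h_j,w_{j-1})$. These two intervals are disjoint, and the $j$-th factor $\chi$ equals one on both.

It follows that at almost every point at most one term of the sum has nonzero slope. So $g_v$ has difference quotients in $[\frac12,\frac32]$. Its zero is $w_L$, and $|w_L|\le\frac43h_1\le\frac16$. For $x\in W_j$ we have $|x-w_L|\le\frac{16}3h_j$, hence
$$|g_v(x)|\le8h_j\le1\qquad(x\in W_j).\tag{6}$$

Each agent has its own digits, and we form the game of Lemma 5. A sample at $x\notin W_1$ is exact. For $x\in W_1$, draw $U$ uniformly from $(0,1)$ and return
$$-1+\frac1{g_v(x)}\ \text{ if }U<g_v(x)^2,\qquad -1\ \text{ otherwise}.$$
This sample has mean $g_v(x)-1$ and variance at most one.

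*The priors.* Under $\mathbb P_\pm$, all digits of all agents are independent, and $\mathbb Ev_j=\pm\beta_j$ with $\beta_j=a/h_j\le\frac12$. Then
$$\mathbb E_\pm\bar z=\pm aL,\qquad\operatorname{Var}_\pm\bar z\le\frac{16h_1^2}{15N}.\tag{7}$$

**Lemma 6.** *For any adaptive algorithm that stops almost surely, the KL divergence between the laws of its output under $\mathbb P_+$ and $\mathbb P_-$ is at most $1024\,a^2$ times its expected number of samples under $\mathbb P_+$.*

*Proof.* We generate the samples while uncovering each agent's digits in order, and only when needed. Given a request at $x$, draw $U$. As long as the agent's first covered digit $v_j$ satisfies
$$x\in W_j\quad\text{and}\quad U<64h_j^2,$$
uncover it. This condition can be checked from the digits already uncovered.

When the procedure stops, the sample is determined by $x$, $U$ and the uncovered digits. Indeed, there are three cases:

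- All digits are uncovered, so $g_v$ is known.
- We have $x\notin W_j$, so the terms of index $j$ and higher vanish at $x$.
- We have $x\in W_j$ and $U\ge64h_j^2$, so the sample equals $-1$ by (6).

The output is therefore a function of the algorithm's own randomness, the variables $U$, and the sequence of uncovered digits. Each decision to uncover a digit depends only on the part of this record seen so far. Hence the covered digits keep their independent prior laws.

By the chain rule, only the uncovered digits contribute to the divergence of the record. A digit of index $k$ contributes
$$\beta_k\log\frac{1+\beta_k}{1-\beta_k}\le4\beta_k^2.$$

Condition on the past, and consider a request at $x$ for an agent whose first covered digit is $v_j$. For $k\ge j$, this request uncovers $v_k$ only if $U<64h_k^2$ and $x\in W_k$. Since the two possible successors of each window are disjoint, at most one value of $(v_j,\dots,v_{k-1})$ gives $x\in W_k$. That value has probability at most $(3/4)^{k-j}$, independently of $U$. The expected contribution of the request is thus at most
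$$\sum_{k\ge j}4\beta_k^2\cdot64h_k^2\,(3/4)^{k-j}\le1024\,a^2.$$
Summing over the requests proves the claim. If their number is unbounded, apply this to the first $t$ requests and let $t\to\infty$, using lower semicontinuity of the divergence. ∎

*Proof of the first term of the lower bound in Theorem 2.* If $\min\{N,T\}<256$, use (5). Otherwise let $a=1/(64\sqrt T)$, and let $L\ge1$ be the largest integer with $16^{L+1}\le\min\{N,T\}$.

Then $h_1\le\frac18$, and (7) gives $\operatorname{Var}_\pm\bar z\le a^2/60$. By Chebyshev's inequality and Lemma 5, we have $\pm(\lambda^*-1)\ge aL/4$ with probability at least $0.9$ under $\mathbb P_\pm$. By Lemma 6 the divergence is at most $\frac14$, so the total variation distance is below $0.4$. Lemma 4 gives an error of at least
$$\frac{aL}{12}\ge c\,\frac{\log(1+\min\{N,T\})}{\sqrt T}.$$
All the games used are scalar. ∎

### C. Balanced sampling and general games

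For the remaining bounds, we make the price depend on a property of a hidden word that cannot be detected from a few of its letters. Two laws on $\{\pm1\}^d$ are *$\kappa$-indistinguishable* if their marginals on any $\kappa$ coordinates agree [20].

**Lemma 7.** *For every $d\ge1$ there are $\lfloor d/100\rfloor$-indistinguishable laws $\pi_\pm$ with disjoint supports $V_\pm$, such that distinct points of $V_+\cup V_-$ are at Euclidean distance at least $\sqrt d$.*

*Proof.* Take a maximal set $V\subseteq\{\pm1\}^d$ whose points differ pairwise in at least $d/4$ coordinates. By Hoeffding's inequality, $|V|\ge e^{d/8}$. The number of multilinear monomials of degree at most $d/100$ is at most $(100e)^{d/100}<e^{d/8}$. Hence some nonzero signed measure on $V$ annihilates all of them, including the constant. Its normalized positive and negative parts are the required laws. ∎

**Lemma 8.** *Suppose that under $\mathbb P_\pm$ the game is determined by independent words with $\kappa$-indistinguishable laws $\pi_\pm$. Suppose that each sample reads at most one letter, selected by the request and by fresh randomness, and does not otherwise depend on the words. If, with probability at least $0.9$ under $\mathbb P_+$, no word is read more than $\kappa$ times, then the two laws of $\hat\lambda$ are within total variation distance $0.1$.*

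*Proof.* Abort the run just before any word is read for the $(\kappa+1)$-th time. Once all other randomness is fixed, the run is a decision tree in which each leaf prescribes at most $\kappa$ letters of each word. Every leaf has the same probability under both priors, and the aborted leaves have overall probability at most $0.1$. ∎

*Proof of the second term of the lower bound in Theorem 2.* Put
$$\kappa=\min\{M,\lceil\log(10N)\rceil\},\qquad p=\frac\kappa{100M}.$$
In both constructions below, each agent has its own word, and each of its samples reads a letter with probability $p$. If $\kappa=M$, no word can be read more than $\kappa$ times. Otherwise, this happens for some agent with probability at most
$$N\binom M\kappa p^\kappa\le N(e/100)^\kappa\le0.1.$$
So Lemma 8 applies.

*Vector actions.* Let $d=100\kappa$ and $r=\sqrt{p/d}=1/(100\sqrt M)$. Draw the words from the laws of Lemma 7. An action is $x=(u,t)\in\mathbb R^d\times\mathbb R$, the set $\Omega_i$ is the ball of radius two, and $A_ix=t$. The points $\theta_v=(rv/\sqrt d,0)$, for $v\in V_+\cup V_-$, have norm $r$ and mutual distances at least $r$.

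Let $\psi_0(x)=t\max\{0,1-4\|x\|^2\}^2$. This function is continuously differentiable, vanishes for $\|x\|\ge\frac12$, and has gradient $\mathsf e=(0,1)$ at the origin. For $\|x\|<\frac12$, its Hessian is
$$-16(1-4\|x\|^2)(\mathsf ex^\top+x\mathsf e^\top+tI)+128\,t\,xx^\top,$$
which has norm at most $40$. The terms of
$$\psi(x)=\frac{r^2}{80}\sum_{v\in V_+}\psi_0\Big(\frac{x-\theta_v}r\Big)$$
have supports with disjoint interiors, so $\nabla\psi$ is $\frac12$-Lipschitz.

An agent with word $v$ has the cost
$$\tfrac12\|x-\theta_v\|^2-t-\psi(x),$$
whose gradient is $\frac12$-strongly monotone and $\frac32$-Lipschitz. A sample of this gradient replaces $\theta_v$ by $v_J\mathsf e_J/\sqrt p$ with probability $p$, and by zero otherwise. Here $J$ is uniform on $\{1,\dots,d\}$ and $\mathsf e_J$ is the $J$-th unit vector. The sample is unbiased and has variance at most one.

Conditions (1) hold when each agent plays its own $\theta_v$, with $\lambda^*=1+r/80$ under $\mathbb P_+$ and $\lambda^*=1$ under $\mathbb P_-$. Standing Assumption 3 follows from (2), since these points are at distance at least one from the boundary. Lemmas 4 and 8 give an error of at least $c/\sqrt M$.

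*Scalar actions.* Now let $d=\kappa+1$ and $r=\sqrt p/d\ge1/(20\sqrt{M\kappa})$. Let $\pi_\pm$ be uniform on the words with $\prod_jv_j=\pm1$. These laws are $\kappa$-indistinguishable. Define
$$G(y)=y+\frac r4\cos\Big(\frac\pi2\Big(d-\frac yr\Big)\Big),\qquad\theta_v=r\sum_jv_j,\qquad g_v=G^{-1}-\theta_v.$$
We use the game of Lemma 5. A sample replaces $\theta_v$ by $v_J/\sqrt p$ with probability $p$, and by zero otherwise. Again it is unbiased, with variance at most one.

The function $g_v$ has difference quotients in $[\frac12,2]$. Its zero is $G(\theta_v)=\theta_v+\frac r4\prod_jv_j$, of modulus at most $\frac16$. Under either prior, $\theta_v$ is centered and $|\theta_v|\le rd$. So $\pm\bar z\ge r/8$ with probability at least $1-64d^2/N$ under $\mathbb P_\pm$.

This probability exceeds $0.9$ once $N$ is larger than an absolute constant. Lemmas 4, 5 and 8 then give the bound $c/\sqrt{M\log(1+N)}$. For smaller $N$, the bound follows from (5). ∎

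*Proof of the lower bound in Theorem 3.* Let $T'=\min\{T,NM\}$. It suffices to prove the bound $c\min\{1,\sqrt{N/T'}\}$. For $N=1$ this is (5). Otherwise, put
$$d=\lfloor N/2\rfloor,\qquad r^2=\min\{1,d/(1000T')\},$$
and draw a single word $v$ from the laws of Lemma 7. All the local sets are $[-2,2]$.

For $i\le d$, let $A_i=0$ and $\mathbb F_i(\boldsymbol x)=x_i-rv_i$. A sample equals $x_i-v_i/r$ with probability $r^2$, and $x_i$ otherwise. For $i>d$, let $A_i=1$, and let the samples be the exact values of
$$\mathbb F_i(\boldsymbol x)=x_i-1-\phi(x_1,\dots,x_d),\qquad\phi(u)=\tfrac14\min\big\{r,\ \operatorname{dist}(u,rV_-)/\sqrt d\big\}.$$
This is the pseudo-gradient of a game in which each cost is quadratic in the agent's own action. The map $\mathbb F-\mathrm{Id}$ is Lipschitz with constant $\frac14\sqrt{(N-d)/d}\le\frac12$, so Standing Assumption 2 holds.

The equilibrium is $x_i^*=rv_i$ for $i\le d$ and $x_i^*=0$ for $i>d$. Its price is $1+\phi(rv)$, which equals $1+r/4$ under $\mathbb P_+$ and $1$ under $\mathbb P_-$. At least half of the agents have $A_i=1$, so (2) gives Standing Assumption 3.

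The expected number of letters read is at most $r^2T'\le d/1000$. By Markov's inequality, Lemma 8 applies with $\kappa=\lfloor d/100\rfloor$. Lemma 4 gives an error of at least $r/24$. ∎

### D. Discussion

Asi et al. [13] estimate the minimizer of a strongly convex function with bias $\delta$, variance $O(\log(1/\delta))$ and expected cost $O(\log(1/\delta))$. Lemma 6 shows that neither logarithm can be reduced without increasing the other, even for smooth functions of one variable.

**Corollary 1.** *Let $0<\delta\le1/64$. Suppose that, for every function $g$ as in Lemma 5 and every unbiased oracle for $g$ of variance at most one, a routine estimates the zero of $g$ with bias at most $\delta$, variance at most $V$, and at most $Q$ expected samples. Then*
$$(1+V)\,Q\ge c\log^2(1/\delta).$$
*In particular, no unbiased estimator has uniformly bounded variance and expected cost.*

*Proof.* In Section V-B, let $L$ be the largest integer with $4^L\le1/(16\delta)$, and take
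$$a=4\delta/L,\qquad N=\lceil4(1+V)/\delta^2\rceil.$$
Then $h_1\le\frac18$. Run the routine once for each agent. Under $\mathbb P_\pm$, the outputs are independent, with mean within $\delta$ of $\pm4\delta$ and variance at most $1+V$.

By Chebyshev's inequality, the sign of their average identifies the prior with error probability at most $1/36$. By Pinsker's inequality, the divergence is at least one. Lemma 6 now gives $1024a^2NQ\ge1$, which is the claim. ∎

Three limitations should be noted. First, we have not optimized the dependence on the five parameters. Second, the oracle of Section V-B has finite variance but heavy tails, and it does not arise from convex sample costs. We do not know whether both logarithms are needed under stronger noise assumptions. Third, the bound $c/\sqrt M$ uses actions of dimension $O(\log(1+N))$. For scalar actions we determine this term only up to a factor $\sqrt{\log(1+N)}$.

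## VI. Case study

Consider the network Cournot game of [1], with quantities measured per firm and with uncertain production costs. Firm $i$ has the cost
$$\mathbb J_i(\boldsymbol x)=\mathbb E\big[c_i(x_i,\xi)-(\bar P-D(\xi)S\boldsymbol x)^\top A_ix_i\big],$$
where $D(\xi)$ is diagonal, with finite variance and mean $\bar D\succeq0$. Writing $\bar c_i$ for the expected production cost, we have
$$f_i(x_i,s)=\nabla\bar c_i(x_i)-A_i^\top\bar P+A_i^\top\bar Ds+\tfrac1NA_i^\top\bar DA_ix_i.$$
Suppose that the $\bar c_i$ are uniformly strongly convex and smooth, and that their sampled gradients are unbiased with uniformly bounded variance. Then Standing Assumptions 2 and 4 and Assumption 1 hold with constants independent of $N$.

Suppose also that $\|\lambda^*\|\le R$. For some $r>0$, let $\mathcal I_0$ be the set of firms whose equilibrium production is at distance at least $r$ from their local limits. If
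$$\frac1N\sum_{i\in\mathcal I_0}A_iA_i^\top\succeq\zeta^2I$$
for some $\zeta>0$, then (2) gives Standing Assumption 3 with $\mu=r\zeta/(2R)$.

Algorithm 1 then learns the congestion prices and the supply per firm in every market from $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ expected samples, whatever the number of firms.

## VII. Conclusion

In a stochastic aggregative game, the equilibrium price can be learned with a number of samples bounded independently of the population size, and a forward–backward algorithm with random batch sizes attains the minimax rate. The gain requires both the aggregative structure and an uneven sampling effort. The exact rates for light-tailed noise and for sparse non-aggregative games remain open.
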